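# Accelerated alternating minimization and a short proof of its convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated alternating minimization over $n$ blocks, applied to a $\mu$-strongly convex function ($\mu\ge0$) with $L$-Lipschitz gradient, is known to have error at most $nLR^2\min\{4/k^2,(1-\sqrt{\mu/(nL)})^{k-1}\}$ after $k$ iterations, where $R$ is the initial distance to a minimizer. This note gives a short proof for the unchanged algorithm, for known and unknown $L$ at once.

All vectors are measured from the point produced by the line search. The momentum update then has two terms instead of three, and squaring it yields exactly the expression in the adaptive step equation. The proof needs no invariant for an estimating sequence, no minimum value of a quadratic model, and no case analysis of the line search.

*Keywords:* convex optimization, alternating minimization, acceleration.

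## Introduction

Consider the problem

$$\min_{x\in\mathbb R^m}f(x),\tag{1}$$

where $f$ has a minimizer $x_*$, has an $L$-Lipschitz gradient, and is $\mu$-strongly convex in the Euclidean norm. Here $L>0$ and $0\le\mu\le L$, and $\mu=0$ means ordinary convexity. Thus, for all $y$ and $z$,

$$\frac\mu2\|z-y\|^2\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\frac L2\|z-y\|^2.\tag{2}$$

The variables form $n$ blocks, and $f$ can be minimized exactly over any one block.

Without momentum, alternating minimization has rate $O(1/k)$ on convex problems with two blocks [Beck, 2015]. A randomized accelerated scheme with exact block steps appears in [Diakonikolas, Orecchia, 2018]. An accelerated gradient method whose momentum is set by a line search is developed in [Nesterov et al., 2020]. In [Guminov et al., 2019] its gradient step is replaced by greedy block minimization, which gives the rate $O(n/k^2)$. The extension to $\mu\ge0$ is Theorem 1 of [Tupitsa, 2020], also stated as Theorem 5.2 of [Tupitsa et al., 2019]:

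$$f(x^k)-f(x_*)\le nLR^2\min\left\{\frac4{k^2},\left(1-\sqrt{\frac\mu{nL}}\right)^{k-1}\right\},\qquad R=\|x^0-x_*\|.\tag{3}$$

The last four papers all argue by estimating sequences. For other accelerated methods, potential functions are the usual alternative [Wilson et al., 2016; Bansal, Gupta, 2017; d'Aspremont et al., 2021]. The short arguments closest to the present one are those of [Hinder et al., 2019] and [Liu, 2025].

The next section proves (3) from (2) and the definition of the algorithm. The linear rate for unknown strong convexity is then recovered, and the proof is compared with the earlier ones.

## Alternating minimization

Let $I_1,\dots,I_n$ be a partition of $\{1,\dots,m\}$, and put $S_i(x)=x+\operatorname{span}\{e_j:j\in I_i\}$. Write $\nabla_if$ for the gradient with its coordinates outside $I_i$ set to zero, and let $f_*=f(x_*)$.

**Algorithm 1** (Algorithm 2 of [Tupitsa, 2020]). Given $x^0$, set $v^0=x^0$, $A_0=0$, $\tau_0=1$. For $k\ge0$:

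1. Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$.
2. Let $i_k$ maximize $\|\nabla_if(y^k)\|$, and let $x^{k+1}$ minimize $f$ on $S_{i_k}(y^k)$.
3. Set $A_{k+1}=A_k+a_{k+1}$ and $\tau_{k+1}=\tau_k+\mu a_{k+1}$, where $a_{k+1}>0$ solves equation (a) if $L$ is known and equation (b) otherwise:

$$\frac{a_{k+1}^2}{A_{k+1}\tau_{k+1}}=\frac1{nL},\tag{a}$$

$$f(y^k)-f(x^{k+1})=\frac{a_{k+1}^2\|\nabla f(y^k)\|^2-\mu\tau_ka_{k+1}\|v^k-y^k\|^2}{2A_{k+1}\tau_{k+1}}.\tag{b}$$

4. Let $v^{k+1}$ minimize $\psi_{k+1}$, where $\psi_0(x)=\frac12\|x-x^0\|^2$ and

$$\psi_{k+1}(x)=\psi_k(x)+a_{k+1}\Big(f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+\frac\mu2\|x-y^k\|^2\Big).$$

Step 3 is solvable unless $x^{k+1}$ already solves (1); see Remark 1.

Within one iteration, abbreviate $a=a_{k+1}$, $A_+=A_{k+1}$, $\tau=\tau_k$, $\tau_+=\tau_{k+1}$, $g=\nabla f(y^k)$ and $\delta=f(y^k)-f(x^{k+1})$. Measure all points from $y^k$:

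$$w=v^k-y^k,\qquad w_+=v^{k+1}-y^k,\qquad u=x_*-y^k.$$

Steps 1, 2 and 4 give

$$f(y^k)\le f(x^k),\qquad\langle g,w\rangle\ge0,\qquad\|g\|^2\le2nL\delta,\qquad\tau_+w_+=\tau w-ag.\tag{4}$$

The first two relations hold because $y^k$ minimizes $f$ on a segment containing $x^k$ and $v^k$. For the third, the upper bound in (2) at the point $y^k-\nabla_{i_k}f(y^k)/L$ of $S_{i_k}(y^k)$ gives $2L\delta\ge\|\nabla_{i_k}f(y^k)\|^2\ge\|g\|^2/n$. For the fourth, note that $\psi_k$ has Hessian $\tau_kI$, so $\nabla\psi_k(x)=\tau_k(x-v^k)$, and differentiate the recursion in step 4 at $x=y^k$. The functions $\psi_k$ are not used again.

**Lemma 1.** *At every iteration with $g\ne0$,*

$$A_+\tau_+\le nLa^2\qquad\text{and}\qquad\tau_+\|w_+\|^2-\tau\|w\|^2\le2A_+\delta.$$

*Proof.* We have

$$a^2\|g\|^2-\mu\tau a\|w\|^2\ \le\ 2\delta A_+\tau_+\ \le\ 2\delta nLa^2.\tag{5}$$

Indeed, the left end is at most the right end by (4), and the middle term equals one of the ends: the right under (a), the left under (b). Since $\delta>0$ by (4), the first claim follows. For the second, square the last relation in (4) and use $\tau_+=\tau+\mu a$:

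$$\tau_+^2\|w_+\|^2-\tau_+\tau\|w\|^2=a^2\|g\|^2-\mu\tau a\|w\|^2-2\tau a\langle g,w\rangle\le2\delta A_+\tau_+.\qquad\square$$

**Theorem 1.** *After $k\ge1$ iterations of Algorithm 1,*

$$f(x^k)-f_*\le\frac{nLR^2}2\min\left\{\frac4{k^2},\left(1-\sqrt{\frac\mu{nL}}\right)^{k-1}\right\}.$$

*In particular, (3) holds.*

*Proof.* Adding a constant to $f$ changes no iterate, so let $f_*=0$. We may assume $f(x^k)>0$. For each $j<k$, (4) gives $f(y^j)\ge f(x^k)>0$, so $\nabla f(y^j)\neq0$ and Lemma 1 applies. In the notation of iteration $j$,

$$\begin{aligned}
\tau_+\|w_+-u\|^2-\tau\|w-u\|^2
&=\Big(\tau_+\|w_+\|^2-\tau\|w\|^2\Big)+2a\Big(\langle g,u\rangle+\frac\mu2\|u\|^2\Big)\\
&\le2A_{j+1}\big(f(y^j)-f(x^{j+1})\big)-2af(y^j)\\
&\le2A_jf(x^j)-2A_{j+1}f(x^{j+1}).
\end{aligned}\tag{6}$$

The first line uses $\tau w-\tau_+w_+=ag$ and $\tau_+-\tau=\mu a$. The second uses Lemma 1 and the lower bound in (2). The third uses $A_{j+1}-a=A_j$ and $f(y^j)\le f(x^j)$.

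The left side of (6) is $\tau_{j+1}\|v^{j+1}-x_*\|^2-\tau_j\|v^j-x_*\|^2$. Summing over $j<k$ therefore gives

$$2A_kf(x^k)\le R^2.\tag{7}$$

Since $\tau_j=1+\mu A_j$, the first claim of Lemma 1 reads $nLa_j^2\ge A_j+\mu A_j^2$ for $1\le j\le k$. Keeping one summand at a time, we get

$$\sqrt{A_j}-\sqrt{A_{j-1}}\ge\frac{a_j}{2\sqrt{A_j}}\ge\frac1{2\sqrt{nL}},\qquad A_{j-1}=A_j-a_j\le\left(1-\sqrt{\frac\mu{nL}}\right)A_j.$$

Also $A_1\ge1/(nL)$, because $A_1=a_1$. Hence $1/A_k\le4nL/k^2$ and $1/A_k\le nL(1-\sqrt{\mu/(nL)})^{k-1}$. Substitute these into (7). $\square$

This completes the proof of (3). The extra factor $1/2$ is also implicit in the original proof.

*Remark 1.* Step 3 is solvable for the same reason as in [Nesterov et al., 2020]. Suppose $f(x^{k+1})>f_*$, so that $g\ne0$ and $\delta>0$. Then $\|g\|^2>2\mu\delta$. This is clear for $\mu=0$, and for $\mu>0$ it follows from the consequence $\|g\|^2\ge2\mu(f(y^k)-f_*)$ of (2). By (4), also $nL>\mu$. After clearing denominators, (a) and (b) are quadratic equations in $a$ with positive leading coefficients $nL-\mu$ and $\|g\|^2-2\mu\delta$, negative linear coefficients, and nonpositive constant terms. Each therefore has exactly one positive root.

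*Remark 2.* The blocks enter only through $\|g\|^2\le2nL\delta$. A gradient step with step size $1/L$, or an exact steepest descent step, satisfies this with $n=1$. The proof thus also covers Algorithm 3 of [Nesterov et al., 2020].

## Adaptivity to strong convexity

The linear rate that [Tupitsa, 2020] obtains without knowledge of the strong convexity parameter can also be read from (5). The argument is the one in that paper and is included for completeness.

**Lemma 2.** *Run Algorithm 1 with $\mu=0$. Suppose that $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f_*)$ for some $\sigma>0$ and all $x$. As long as $f(x^k)>f_*$,*

$$f(x^k)-f_*\le\big(f(x^0)-f_*\big)\prod_{j=0}^{k-1}\left(1-\frac\sigma{\hat L_j}\right),\qquad\text{where }\ \hat L_j=\frac{A_{j+1}}{a_{j+1}^2}\le nL.$$

*Proof.* Here $\tau=\tau_+=1$, so at iteration $j$ the two halves of (5) say that $\delta\ge\|g\|^2/(2\hat L_j)$ and $\hat L_j\le nL$. Therefore

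$$0<f(x^{j+1})-f_*\le\big(1-\sigma/\hat L_j\big)\big(f(y^j)-f_*\big).$$

The factor $1-\sigma/\hat L_j$ is thus positive, and $f(y^j)$ may be replaced by $f(x^j)$. $\square$

## Comparison with earlier proofs

Several ingredients are borrowed. The quantity that telescopes in (6) is twice the standard potential $A_k(f(x^k)-f_*)+\frac{\tau_k}2\|v^k-x_*\|^2$; see [d'Aspremont et al., 2021, Chapter 4]. The three inequalities in (4) and the scalar estimate of $A_k$ come from [Nesterov et al., 2020; Guminov et al., 2019]. Using a line search to dispose of a cross term is an old idea, and it is central to [Bubeck et al., 2015]. The contribution here is the derivation of the one-step estimate, first at $y^k$ and only then at $x_*$.

The proofs of (3) known to me [Tupitsa et al., 2019; Tupitsa, 2020] establish $A_kf(x^k)\le\min\psi_k$ by induction. They distinguish three outcomes of the line search, minimize a quadratic model, and substitute its three-term minimizer into two squared norms and an inner product. A further argument then bounds $\psi_k(x_*)$. All of this is replaced by (4), the one-line identity in Lemma 1, and (6).

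Passing to a potential function does not by itself remove that algebra. Lemma 1 of [Hinder et al., 2019] introduces an intermediate point between $v^k$ and $y^k$, applies the identity for the squared norm of a convex combination, and splits an inner product. Theorem 8 of [Liu, 2025] expands the square of a three-term sum, applies the three-point identity, and also splits an inner product. Both papers treat other algorithms, and both obtain the convex and strongly convex rates from different parameter choices.

Those manipulations arise from expanding the momentum update around $x_*$. At $y^k$ the term $\frac\mu2\|x-y^k\|^2$ has zero gradient, so the update is just $\tau_+w_+=\tau w-ag$. Moving from $y^k$ to $x_*$ afterwards adds exactly the bracket that strong convexity bounds. This order also explains the correction $\mu\tau a\|w\|^2$ in equation (b): it is $(\tau_+\tau-\tau^2)\|w\|^2$.

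## Conclusion

The bound (3) has been proved for the original algorithm, for every $\mu\ge0$, any number of blocks, and both rules for the weights. The two rules are the two equality cases of (5). The left inequality in (5) makes the error at most $R^2/(2A_k)$, and the right one makes $A_k$ grow at the accelerated rate.
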